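# A Short Convergence Proof of the Subspace Newton's Method for $\ell_0$-Regularized Optimization with Box Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Ye and Li on the global and quadratic convergence of their subspace Newton's method for box-constrained $\ell_0$-regularized optimization. A scalar inequality for the hard-thresholding penalty shows that the steps tend to zero, with no lower bound on the Armijo step size. A single induction then gives convergence of the whole sequence, acceptance of the full Newton step and the quadratic rate. The argument covers a wider range of parameters than the original theorem.

**Keywords:** $\ell_0$ regularization, box constraint, Newton's method, hard-thresholding penalty

## 1 Introduction

Models that favor solutions with few nonzero entries are standard in compressed sensing [1] and variable selection [2]. When the variables must also respect bounds, one is led to the problem
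$$\min\ \phi(x):=f(x)+\lambda\|x\|_0\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n\mid -l\le x\le u\},\tag{1.1}$$
with $f\in C^2(\mathbb R^n)$, $\lambda>0$ and positive vectors $l,u\in\mathbb R^n$.

Without the box, the basic first-order method is iterative hard thresholding (IHT, [3]). Zhou, Pan and Xiu introduced a subspace Newton's method (NL0R, [4]) with a quadratic rate, and Ye and Li gave a block-diagonal variant (MBNL0R, [5]). Both analyses rest on a uniform lower bound for the Armijo step size.

With the box, one has proximal iterative hard thresholding (PIHT, [6]) and a hybrid with projected Newton steps (PGiPN, [7]). The latter, like the manifold acceleration of [8], computes a proximal gradient point in every iteration and applies Newton's method on the structure found there. The method of Ye and Li (BNL0R, [9]) also lets the Newton steps change the support, so those analyses do not cover it.

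The main theorem on BNL0R is [9, Theorem 7], and the only proof we know is the original one. It passes through six lemmas and an identification theorem, and two of the lemmas are completed by reference to [4]. It also uses KKT theory, a lemma of Moré and Sorensen [10] and a unit-step theorem of Facchinei [11]. We ask how much of this is needed.

The paper makes three contributions. Firstly, we replace the step-size bound by a second merit function, in which $\|x\|_0$ is exchanged for the continuous hard-thresholding penalty. Secondly, we obtain convergence, acceptance and rate from one local induction. The resulting proof uses only Taylor's formula and compactness. Thirdly, we clarify the smoothness hypothesis. Strong smoothness is defined in [9] by a one-sided inequality, but it is used there as the bound $\|\nabla^2f\|\le L$. We adopt this bound, and we show that the theorem is false under the one-sided inequality alone.

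Section 2 proves the scalar inequality, and Section 3 recalls BNL0R. Section 4 proves the theorem. Section 5, which the proof does not use, discusses the assumptions. Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $t_+:=\max\{t,0\}$, and $\Pi_\Omega$ for the projection onto $\Omega$. For an index set $\mathcal I$, the subvector is $x_{\mathcal I}$ and the complement is $\overline{\mathcal I}$. Statements and numbers quoted from [4] and [9] are those of the arXiv versions.

## 2 Hard-thresholding penalty and its properties

Throughout, $\tau>0$ satisfies
$$h:=\sqrt{2\tau\lambda}<\min_i\min\{l_i,u_i\},\tag{2.1}$$
which is condition (2.3) of [9]. For $x\in\Omega$, put $g:=\nabla f(x)$, $z:=x-\tau g$ and
$$\mathcal I:=\{i\mid |z_i|\ge h\},\qquad \Theta:=\{i\in\mathcal I\mid -l_i<z_i<u_i\}.$$
The proximal gradient point $\bar x$ is given by $\bar x_{\mathcal I}:=[\Pi_\Omega(z)]_{\mathcal I}$ and $\bar x_{\overline{\mathcal I}}:=0$. By (2.1),
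$$\operatorname{supp}(\bar x)=\mathcal I,\qquad |\bar x_i|\ge h\quad(i\in\mathcal I).\tag{2.2}$$

The hard-thresholding penalty is
$$P(t):=h^2-(h-|t|)_+^2.$$
It satisfies $0\le P\le h^2$, $P(0)=0$, and $P(t)=h^2$ for $|t|\ge h$. It goes back to Antoniadis and Fan (see [2, 12]) and reappears as the CEL0 penalty [13]. It is known to produce the same thresholding rule as the $\ell_0$ penalty [14]. The next lemma is the form of this fact that we need on a box.

**Lemma 2.1.** *Let $x\in\Omega$ and $r:=\bar x-x$. For every $i$,*
$$2\tau g_ir_i+r_i^2\le P(x_i)-P(\bar x_i).$$

*Proof.* Let $i\in\mathcal I$. Then $\bar x_i$ is the projection of $z_i$ onto an interval containing $x_i$, so $\tau g_ir_i+r_i^2=(z_i-\bar x_i)(x_i-\bar x_i)\le0$. Since $|\bar x_i|\ge h$,
$$2\tau g_ir_i+r_i^2\le-r_i^2\le-(h-|x_i|)_+^2=P(x_i)-P(\bar x_i).$$
Let $i\notin\mathcal I$. Then $r_i=-x_i$, $|z_i|<h$ and $P(\bar x_i)=0$, so
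$$2\tau g_ir_i+r_i^2=2x_iz_i-x_i^2\le h^2-(h-|x_i|)^2\le P(x_i).\qquad\square$$

## 3 Subspace Newton's method

We recall the method of [9]. Let $g^k,z^k,\mathcal I_k,\Theta_k,\bar x^k$ be the objects of Section 2 at $x^k$. The Newton direction solves
$$[\nabla^2f(x^k)d^k]_{\Theta_k}=-g^k_{\Theta_k},\qquad d^k_i=\bar x^k_i-x^k_i\quad(i\notin\Theta_k).\tag{3.1}$$
(Displays (3.2) and (3.4) of [9] omit a factor $\tau$, which we restore in accordance with (2.10) and (3.9) there.) The direction is accepted if

- (a) $\langle g^k_{\mathcal I_k},d^k_{\mathcal I_k}\rangle\le-\delta\|d^k\|^2+\|x^k_{\overline{\mathcal I}_k}\|^2/(4\tau)$;
- (b) $|\mathcal I_k|\le\|x^k\|_0$;
- (c) $x^k+d^k\in\Omega$;
- (d) $\Theta_k\setminus\mathcal I_{k-1}\ne\emptyset$ or $\mathcal I_k=\mathcal I_{k-1}$.

The line search damps only the coordinates in $\Theta_k$. Its trial point is
$$\tilde x^k_i(\alpha):=x^k_i+\alpha d^k_i\quad(i\in\Theta_k),\qquad \tilde x^k_i(\alpha):=\bar x^k_i\quad(i\notin\Theta_k).\tag{3.2}$$

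**Algorithm 1** (BNL0R [9], without its stopping test)

- **S0.** Choose $\delta>0$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$ and $x^0\in\Omega$. Put $\mathcal I_{-1}=\emptyset$ and $k=0$.
- **S1.** Form $\mathcal I_k$, $\Theta_k$ and $\bar x^k$.
- **S2.** (NM) If (3.1) has a solution $d^k$ satisfying (a)–(d), go to S3. (PGM) Otherwise put $d^k=\bar x^k-x^k$ and $\alpha_k=1$, and go to S4.
- **S3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ with
$$f(\tilde x^k(\alpha))\le f(x^k)+\sigma\alpha\langle g^k,d^k\rangle.\tag{3.3}$$
- **S4.** Put $x^{k+1}=\tilde x^k(\alpha_k)$, increase $k$ by one and return to S1.

By induction, both kinds of step satisfy
$$x^k\in\Omega,\qquad x^k+d^k\in\Omega,\qquad \operatorname{supp}(x^{k+1})\subseteq\mathcal I_k.\tag{3.4}$$

## 4 Convergence analysis

We first prove a descent property, then show that the directions tend to zero, and finally prove the theorem. In this section $\{x^k\}$ is an infinite sequence generated by Algorithm 1, and we assume
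$$\|\nabla^2f(x)\|\le L\quad(x\in\Omega),\qquad \tau L<1,\qquad \rho:=\delta-\frac{n\tau L^2}{2}>0.\tag{4.1}$$
We drop the index $k$ when discussing a single iteration. Taylor's formula gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad(x,y\in\Omega).\tag{4.2}$$
In a Newton step, (3.1) gives $\|g_\Theta\|\le L\|d\|$. Since $\bar x_i-x_i=-\tau g_i$ on $\Theta$ and $\tau L<1$, both kinds of step satisfy
$$|\bar x_i-x_i|\le\|d\|\quad\text{for all }i.\tag{4.3}$$

In the next lemma, the use of an index entering the support is taken from [4, Lemma 3.2]. The decrease in a proximal gradient step is standard [6].

**Lemma 4.1** (Descent property). *Every Newton step with $k\ge1$ satisfies*
$$\langle g^k,d^k\rangle\le-\rho\|d^k\|^2.\tag{4.4}$$
*Moreover, $\sum_k\alpha_k\|d^k\|^2<\infty$, where the sum runs over all steps.*

*Proof.* In a Newton step with $k\ge1$, we have
$$\sum_{i\notin\mathcal I}P(x_i)\le n\tau^2L^2\|d\|^2.\tag{4.5}$$
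Indeed, if $\mathcal I_k=\mathcal I_{k-1}$, the sum vanishes by (3.4). Otherwise (d) and (3.4) provide $j\in\Theta$ with $x_j=0$. Then $h\le\tau|g_j|\le\tau L\|d\|$, and (4.5) follows from $P\le h^2$.

Now add to (a) the inequalities of Lemma 2.1 for $i\notin\mathcal I$, divided by $2\tau$. For these indices $d_i=r_i=-x_i$, so
$$\langle g,d\rangle\le-\delta\|d\|^2+\frac1{2\tau}\sum_{i\notin\mathcal I}P(x_i)\le-\rho\|d\|^2.$$
By (b) and (3.4), $\|x^{k+1}\|_0\le\|x^k\|_0$. Hence (3.3) shows that $\phi$ decreases by at least $\sigma\rho\alpha_k\|d\|^2$.

In a PGM step, (4.2), Lemma 2.1 and (2.2) give
$$2\tau\big(f(\bar x)-f(x)\big)+(1-\tau L)\|d\|^2\le\sum_i\big(P(x_i)-P(\bar x_i)\big)\le2\tau\lambda\big(\|x\|_0-\|\bar x\|_0\big).$$
So $\phi$ decreases by at least $(1-\tau L)\|d\|^2/(2\tau)$. As $\phi$ is bounded below on $\Omega$, the series converges. $\square$

Lemma 4.1 does not yet control the undamped coordinates, because $\alpha_k$ may be small. For them we use the second merit function
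$$\psi(x):=2\tau f(x)+\sum_iP(x_i).$$

**Lemma 4.2.** *We have $x^{k+1}-x^k\to0$ and $d^k\to0$.*

*Proof.* Let $s:=x^{k+1}-x^k$. We claim that, for every $i$,
$$2\tau g_is_i+s_i^2+P(x_i+s_i)-P(x_i)\le5\alpha_k\|d\|^2.\tag{4.6}$$
For $i\notin\Theta$, the left side is nonpositive by Lemma 2.1. For $i\in\Theta$, put $w:=(h-|x_i|)_+$ and $w':=(h-|x_i+s_i|)_+$. Then
$$P(x_i+s_i)-P(x_i)=w^2-w'^2\le2w(w-w')\le2w|s_i|.$$
Also $|s_i|\le\alpha_k\|d\|$, and $w\le|\bar x_i-x_i|=\tau|g_i|\le\|d\|$ by (2.2) and (4.3). This proves (4.6).

Summing (4.6) over $i$ and using (4.2), we get
$$\psi(x^{k+1})-\psi(x^k)+(1-\tau L)\|x^{k+1}-x^k\|^2\le5n\alpha_k\|d^k\|^2.$$
The right side is summable and $\psi$ is bounded on $\Omega$. Therefore $x^{k+1}-x^k\to0$.

The rest is the usual limiting argument for the Armijo rule [15, Section 1.2]. Suppose $d^k\not\to0$. By (3.4), there is a subsequence along which $x^k\to\hat x$ and $d^k\to\hat d\ne0$. Along it $\alpha_k\to0$ by Lemma 4.1. So its steps are eventually Newton steps, and each fixed $\alpha=\beta^m$ eventually violates (3.3). By (3.2),
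$$\|\tilde x^k(\alpha)-(x^k+\alpha d^k)\|\le\|x^{k+1}-x^k\|\to0.$$
Hence $f(\hat x+\alpha\hat d)-f(\hat x)\ge\sigma\alpha\langle\nabla f(\hat x),\hat d\rangle$. Dividing by $\alpha$ and letting $m\to\infty$ gives $\langle\nabla f(\hat x),\hat d\rangle\ge0$. But (4.4) gives $\langle\nabla f(\hat x),\hat d\rangle\le-\rho\|\hat d\|^2<0$, a contradiction. $\square$

We can now prove the main result. The stabilization of the support in Step 1 follows [3, 6], and (4.9) is the classical estimate for Newton's method.

**Theorem 1** (Global and quadratic convergence). *Assume (2.1) and (4.1), and let $x^*$ be an accumulation point of $\{x^k\}$. Suppose that $f$ is strongly convex with constant $\ell_*\ge\delta$ on a neighborhood of $x^*$. Suppose also that strict complementarity holds, that is, $\nabla_if(x^*)\ne0$ whenever $x^*_i\in\{-l_i,u_i\}$. Then:*

1. *$x^k\to x^*$, and $x^*$ is a strict local minimizer of (1.1).*
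2. *For all large $k$, the Newton direction is accepted and $\alpha_k=1$.*
3. *If $\nabla^2f$ is Lipschitz near $x^*$ with constant $M_*$, then for all large $k$,*
$$\|x^{k+1}-x^*\|\le\frac{M_*}{2\ell_*}\|x^k-x^*\|^2.$$

*Proof.* **Step 1: identification.** By Lemma 4.2 and (4.3), $\bar x^k-x^k\to0$, and hence $\bar x^{k+1}-\bar x^k\to0$. By (2.2), $\mathcal I_k$ is therefore a fixed set $\mathcal I_*$ for large $k$. Put $g^*:=\nabla f(x^*)$ and $z^*:=x^*-\tau g^*$. Passing to the limit in $\bar x^k$ along a subsequence with $x^k\to x^*$, we obtain
$$\operatorname{supp}(x^*)=\mathcal I_*,\qquad x^*_{\mathcal I_*}=[\Pi_\Omega(z^*)]_{\mathcal I_*}.\tag{4.7}$$
Define
$$\Theta_*:=\{i\in\mathcal I_*\mid -l_i<x^*_i<u_i\},\qquad \mathcal M:=\{x\mid x_i=x^*_i\text{ for all }i\notin\Theta_*\}.$$
For $i\in\Theta_*$, (4.7) gives $z^*_i=x^*_i\in(-l_i,u_i)$, so $g^*_i=0$. For $i\in\mathcal I_*\setminus\Theta_*$, strict complementarity gives $z^*_i\ne x^*_i$, so $z^*_i$ lies strictly beyond the bound $x^*_i$. By continuity, there is a ball $B$ centered at $x^*$ such that, for large $k$,
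$$x^k\in B\quad\Longrightarrow\quad\Theta_k=\Theta_*,\quad\bar x^k\in\mathcal M,\quad x^{k+1}\in\mathcal M.\tag{4.8}$$
Since $x^{k+1}-x^k\to0$, some subsequence of $\{x^k\}$ lies in $\mathcal M$ and converges to $x^*$.

**Step 2: induction.** Shrink $B$ so that every point of $B\cap\mathcal M$ lies in $\Omega$ and has support $\mathcal I_*$, and so that
$$\nabla^2f(y)\succeq\ell_*I,\qquad\|\nabla^2f(y)-\nabla^2f(y')\|\le(1-2\sigma)\ell_*\qquad(y,y'\in B).$$
By Step 1, there are arbitrarily large $k$ with $x:=x^k\in B\cap\mathcal M$. Fix such a $k$, and put $e:=x-x^*$ and $H:=\nabla^2f(x)$.

By (4.8), system (3.1) has a unique solution $d$, and both $d$ and $e$ vanish outside $\Theta_*$. Since $g^*_{\Theta_*}=0$, we have $H_{\Theta_*,\Theta_*}(e+d)_{\Theta_*}=[He-(g-g^*)]_{\Theta_*}$. Therefore
$$\|x+d-x^*\|\le\frac{\|e\|}{\ell_*}\int_0^1\|H-\nabla^2f(x^*+te)\|\,dt\le(1-2\sigma)\|e\|.\tag{4.9}$$
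Thus $x+d\in B\cap\mathcal M$, which gives (c). Conditions (b) and (d) hold because $\mathcal I_k=\mathcal I_{k-1}=\operatorname{supp}(x)$. Condition (a) follows from $\delta\le\ell_*$ and
$$\langle g_{\mathcal I},d_{\mathcal I}\rangle=\langle g,d\rangle=-\langle d,Hd\rangle\le-\ell_*\|d\|^2.$$
This relation and Taylor's formula also give
$$f(x+d)-f(x)\le\tfrac12\langle g,d\rangle+\tfrac12(1-2\sigma)\ell_*\|d\|^2\le\sigma\langle g,d\rangle.$$
So the Newton direction is accepted, $\alpha_k=1$, and $x^{k+1}=x+d\in B\cap\mathcal M$.

By induction the same holds at every later iteration. This proves assertion 2, and (4.9) gives $x^k\to x^*$. Under the Lipschitz hypothesis, the integral in (4.9) is eventually at most $M_*\|e\|/2$, which proves assertion 3.

**Step 3: minimality.** Let $y\in\Omega\setminus\{x^*\}$ be close to $x^*$, so that $\operatorname{supp}(y)\supseteq\mathcal I_*$. If the inclusion is strict, then $\phi(y)-\phi(x^*)\ge f(y)-f(x^*)+\lambda>0$ by continuity of $f$. Otherwise (4.7) gives $g^*_i(y_i-x^*_i)\ge0$ for every $i$. Strong convexity then yields $\phi(y)-\phi(x^*)\ge\frac{\ell_*}2\|y-x^*\|^2>0$. $\square$

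**Remark 1.** Theorem 1 contains [9, Theorem 7]. That theorem assumes $\delta<\min\{1,\ell_*\}$ and $\tau<\overline\tau$, where
$$\overline\tau\le\min\Big\{\frac{2\overline\alpha\beta\delta}{nL^2},\frac1{4L}\Big\},\qquad\overline\alpha\le\min\Big\{\frac{1-2\sigma}{L/\delta-\sigma},1\Big\}.\tag{4.10}$$
These imply $\tau L<1$ and $\rho>0$. Its rate constant $M_*/(2\min\{1,\ell_*\})$ is at least ours. Abadie's constraint qualification and the restrictions of [9] involving $\nabla f(0)$ are not needed.

## 5 Discussion of the assumptions

### 5.1 Strong smoothness

In [4, 9], strong smoothness is defined by (4.2) on $\mathbb R^n$. It is then used as the bound $\|\nabla^2f\|\le L$; see [4, (2.6) and (3.16)] and [9, (4.3)]. The two notions agree for convex $f$. The following example shows that in general the theorem requires the second reading.

Take $n=3$, $\Omega=[-30,30]^3$, $L=1$, $\delta=\beta=1/2$, $\sigma=1/4$, $\tau=1/100$ and $\lambda=450$, so that $h=3$. Consider these points, values and gradients.

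| $j$ | $y^j$ | $v_j$ | $\gamma^j$ | $y^j-\tau\gamma^j$ |
|---|---|---|---|---|
| 0 | $(4,0,12)$ | $7$ | $(3,0,2)$ | $(3.97,0,11.98)$ |
| 1 | $(1,0,10)$ | $0$ | $100(-1,-4,4)$ | $(2,4,6)$ |
| 2 | $(0,1,11)$ | $0$ | $100(4,-1,-16)$ | $(-4,2,27)$ |
| 3 | $(0,0,0)$ | $-4000$ | $100(0,0,5)$ | $(0,0,-5)$ |

Put $p^0=y^1-y^0$, $p^1=y^2-y^1$, $p^2=y^0-y^2$ and $H_0=H_3=I$. For $j=1,2$ we have $\langle\gamma^j,p^j\rangle=100>0$, so there is a symmetric negative definite $H_j$ with $H_jp^j=-\gamma^j$. Writing $\xi=x-y^j$, define
$$Q_j(x):=v_j+\langle\gamma^j,\xi\rangle+\tfrac12\|\xi\|^2-\epsilon\Big(\sqrt{\epsilon^2+\langle\xi,(I-H_j)\xi\rangle}-\epsilon\Big).$$
For $\epsilon>0$, this function has value $v_j$, gradient $\gamma^j$ and Hessian $H_j$ at $y^j$. Moreover, $Q_j-\frac12\|\cdot\|^2$ is concave and Lipschitz.

Let $\mu$ be the minimum function on $\mathbb R^4$ convolved with an even mollifier of radius $\epsilon$, and put $f:=\mu(Q_0,\dots,Q_3)$. The function $\mu$ is smooth, concave and nondecreasing, and it commutes with adding a constant to all arguments. So $f-\frac12\|\cdot\|^2$ is concave and Lipschitz. Thus $f$ is bounded below and satisfies (4.2) on $\mathbb R^3$ with $L=1$. At $\epsilon=0$, the table gives $Q_j(y^m)>v_m$ for $j\ne m$. Hence $f=Q_j$ near $y^j$ when $\epsilon>0$ is small.

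At $y^0,y^1,y^2$, the sets $\mathcal I=\Theta$ are $\{1,3\},\{2,3\},\{1,3\}$, and the Newton directions are $p^0,p^1,p^2$. Conditions (b)–(d) hold along this cycle. Condition (a) reads $-13\le-6.5$, $0\le23.5$ and $0\le16$. Condition (3.3) with $\alpha=1$ reads $0\le3.75$, $0\le25$ and $7\le25$. So the method started at $y^0$ cycles forever.

Yet $y^0$ is interior to $\Omega$, and $f$ is strongly convex near it with $\ell_*=1$. The parameter conditions of [9] also hold, since there $\overline\tau=1/21>\tau$ and $\underline\lambda=1250>\lambda$.

### 5.2 Line search and starting point

Theorem 1, like [9, Theorem 7], concerns a sequence that the algorithm has generated, so termination of S3 is part of the hypothesis. The Armijo inequality is stated separately in [9, Lemma 4.2], for $\alpha\le\overline\alpha$ and under conditions that include $\tau\le\min\{\alpha\delta/(nL^2),1/(4L)\}$. Our estimates recover it when $k\ge1$ or $x^0=0$.

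To see this, let $q$ be $d$ with its entries in $\Theta$ set to zero. Lemma 2.1 and (4.5) give $\langle g,q\rangle+L\|q\|^2\le(\delta-\rho)\|d\|^2$, and $\delta-\rho\le\alpha\delta/2$ by the condition on $\tau$. Since $\tilde x(\alpha)-x=\alpha d+(1-\alpha)q$, (4.2) and (4.4) yield
$$\begin{aligned}f(\tilde x(\alpha))-f(x)-\sigma\alpha\langle g,d\rangle&\le\Big[-(1-\sigma)\alpha\rho+(1-\alpha)(\delta-\rho)+\frac{L\alpha^2}2\Big]\|d\|^2\\&\le\frac\alpha2\big[(L-\sigma\delta)\alpha-(1-2\sigma)\delta\big]\|d\|^2\le0.\end{aligned}$$

This gives $\alpha_k\ge\beta\overline\alpha$ when $\tau\le\overline\alpha\beta\delta/(nL^2)$, which is only half of the first bound in (4.10). Our Lemma 4.2 needs no such restriction. We make no claim about termination of S3 in the remaining cases. However, if S3 hands over to PGM after a fixed number of rejections, the method is always well defined, and Section 4 applies unchanged.

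The condition $x^0\in\Omega$ is implicit in [9]. It can be dropped if $\|\nabla^2f\|\le L$ on $\mathbb R^n$. The iterates then stay in the smallest box containing $\Omega$ and $x^0$, and a coordinate that meets its bounds continues to do so. Lemma 2.1 is applied only to coordinates with $x^{k+1}_i=\bar x^k_i$. So it can fail in at most $n$ iterations, and these do not affect the argument.

## 6 Conclusion

We have reproved the global and quadratic convergence of BNL0R from one scalar inequality. The objective controls the damped part of each step, and its hard-thresholding relaxation controls the undamped part. Once the steps vanish, an iterate lands near $x^*$ on the affine set determined by its zero and active coordinates. From then on the algorithm is the classical Newton's method.
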